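# Minimax Rates for Learning the Optimal Q-Function with Neural Network Function Approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

Neural Q-learning attains mean squared error $\tilde O(1/\sqrt T)$ along a Markov trajectory of length $T$ if the learning policy satisfies a regularity condition. For general features this condition requires $\gamma^2<p$, where $\gamma$ is the discount factor and $p$ is the smallest action probability. We ask when the rate is attainable by any method. Suppose that $Q^*$ lies in the linearized class of a deep ReLU network and that the chain mixes at geometric rate $\rho$. We prove that the dimension-free minimax exponent is $1/2$ if and only if $\gamma^4\min\{\rho,p\}^3\le p^4$, and we find the exponent beyond this threshold. Both facts follow from a formula for the minimax risk in terms of the fat-shattering dimension, which needs neither Bellman completeness nor concentrability. We also show that a trajectory can be polynomially more informative than the same number of i.i.d. transitions.

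## 1 Introduction

Q-learning estimates the optimal action-value function $Q^*$ from data collected by a learning policy $\pi$. Xu and Gu (2020) analyzed it for a deep ReLU network trained along one uniformly ergodic trajectory. Up to approximation and finite-width errors, they obtained a mean squared error of $\tilde O(1/\sqrt T)$. This is also the dimension-free rate of ordinary regression over their function class.

Their analysis uses a regularity condition due to Melo et al. (2008). It implies that, for some $\alpha>1$,
$$\mathbb E[g(s,a)^2]\ge\alpha\gamma^2\,\mathbb E\big[\max\nolimits_{a'}g(s,a')^2\big]\tag{1.1}$$
for every $g$ in the span of the network's gradient features. Inequality (1.1) always holds if $\gamma^2<p:=\inf_{s,a}\pi(a|s)$. If the span contains the indicator of a visited pair $(s,a)$, as it does for one-hot inputs, then (1.1) forces $\gamma^2<\pi(a|s)$; see also Chen et al. (2019). With two actions, this rules out every $\gamma\ge0.71$.

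We ask whether the restriction belongs to the method or to the problem: *in this model, when can $Q^*$ be learned at the regression rate?* Let $\rho$ be the geometric mixing rate of the chain, and define
$$\bar\rho=\min\{\rho,p\},\qquad \beta=\frac{\gamma\bar\rho}{p},\qquad q^*=\frac{\log\bar\rho}{\log\beta}.\tag{1.2}$$
Our contributions are the following.

- For the linearized network class, the dimension-free minimax risk is $T^{-2/\max\{4,q^*\}+o(1)}$. When $\rho\ge p$, the exponent $1/2$ therefore survives exactly up to $\gamma=p^{1/4}$. When $\rho<p$, the mixing rate enters the exponent, and $\rho\le p^{4/3}$ gives the exponent $1/2$ for every discount factor.
- We bound the risk of an arbitrary function class by its fat-shattering dimension. We prove a matching lower bound for every nondegenerate class that is symmetric, convex and positively homogeneous.
- For i.i.d. transitions, a small $\rho$ does not move the threshold $p^{1/4}$ in the worst case over the mixing prefactor. For example, take two equally likely actions, $\gamma=0.99$, $\rho=0.39$ and a large constant prefactor. A trajectory gives risk $T^{-1/2+o(1)}$, whereas no estimator achieves $O(T^{-0.03})$ from i.i.d. transitions.

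These results are statistical: our estimator is not computationally efficient. Table 1 compares them with the closest guarantees.

**Table 1.** Dimension-free mean squared error for general features, omitting approximation and width errors.

| | Data | Range of $\gamma$ | Rate | Lower bound | Efficient |
|---|---|---|---|---|---|
| Xu and Gu (2020) | Markov | $\gamma^2<p$ | $\tilde O(T^{-1/2})$ | no | yes |
| This paper | Markov | $\gamma^4\bar\rho^3\le p^4$ | $T^{-1/2+o(1)}$ | yes | no |
| This paper | Markov | $\gamma^4\bar\rho^3>p^4$ | $T^{-2/q^*+o(1)}$ | yes | no |

**Notation.** We write $[N]=\{1,\dots,N\}$, $[x]_+=\max\{x,0\}$ and $\nu(g)=\int g\,d\nu$. The positive constants $c$ and $C$ may change from line to line and never depend on $T$. Throughout, $T\ge3$.

## 2 Related Work

**Neural TD learning and Q-learning.** Cai et al. (2019) treated two-layer networks with i.i.d. data. Cayci et al. (2021) and Tian et al. (2023) sharpened the theory of policy evaluation. Ke et al. (2024) obtained an $\tilde O(1/T)$ rate with constants that depend on the spectrum of the feature covariance, and they keep a regularity condition for Q-learning. Mehta and Meyn (2026) give recent examples in which linear Q-learning fails. These works study particular algorithms.

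**Learning under realizability alone.** Realizability does not in general suffice for efficient offline learning, even with several forms of coverage (Wang et al., 2021; Foster et al., 2022; Jia et al., 2024; Liu et al., 2026). Positive results add bounded transition density ratios (Xie and Jiang, 2021), partial Bellman completeness (Zanette, 2023), or realizability for all policies together with concentrability (Tkachuk et al., 2024). The last paper shows that trajectories can help under its stronger assumption.

We take from Xie and Jiang (2021) the idea of building tests from pairs of candidates. Testing Bellman residuals against a family of functions is also central to Zanette and Wainwright (2022). Our i.i.d. lower bound hides latent states behind random labels, as Foster et al. (2022) and Jia et al. (2024) do.

**Mixing and off-policy rates.** Hu and Wager (2023) and Mehrabi and Wager (2024) found minimax exponents that depend on mixing and overlap. They are the closest precedent for (1.2), and long chains with resets are familiar from that literature. They estimate one number, the average reward of a given policy, and assume that the target policy mixes. We estimate the whole function $Q^*$, assume mixing only for $\pi$, and determine how the complexity of the class enters. Analysis of Bellman errors in $L^q$ goes back to Munos (2007), and our importance weights are those of Precup et al. (2000).

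## 3 Preliminaries

Consider an MDP $(\mathcal S,\mathcal A,\mathcal P,r,\gamma)$ with finitely many actions, deterministic rewards in $[-1,1]$ and $\gamma\in(0,1)$. Write $z=(s,a)$ and $B=1/(1-\gamma)$. The function $Q^*$ satisfies $|Q^*|\le B$ and is the unique bounded fixed point of
$$\mathcal Tg(z)=r(z)+\gamma Mg(z),\qquad Mg(z)=\mathbb E\big[\max\nolimits_{a'}g(s',a')\,\big|\,z\big].$$
The operator $M$ is monotone, subadditive and positively homogeneous, and it fixes constants.

The learner observes $T$ consecutive transitions under a known policy $\pi$, from an arbitrary initial distribution. Let $\mu$ be the stationary state distribution, let $\nu=\mu\otimes\pi$, and let $\|\cdot\|_q$ be the norm of $L^q(\nu)$. Let $P$ be the transition operator of the state-action chain. For a function $v$, let $\pi_v$ be its greedy policy, with ties broken in a fixed order, and put $P_vg(z)=\mathbb E[g(s',\pi_v(s'))\mid z]$.

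A known feature map $\phi$ sends state-action pairs into the unit ball of $\mathbb R^d$. For a function $f$ on this ball, we abbreviate $f(\phi(z))$ to $f(z)$. For measurability, we assume that each function class $\mathcal F$ has a countable subset that is dense in the sup norm, and we run the algorithm on that subset.

## 4 The Multiscale TD Algorithm

### 4.1 Function Classes

As in Xu and Gu (2020), consider the network
$$f(\theta;x)=\sqrt m\,W_L\big[W_{L-1}\cdots[W_1x]_+\cdots\big]_+$$
of width $m$ and depth $L\ge2$. The initial weights $\theta_0$ are i.i.d. $N(0,1/m)$. For a constant $\omega_0>0$, define
$$\mathcal F_{\rm net}=\Big\{x\mapsto\langle\nabla_\theta f(\theta_0;x),\theta-\theta_0\rangle:\ \max_l\|W_l-W_l^{(0)}\|_F\le\omega_0/\sqrt m\Big\}.$$
This is their class $\mathcal F_{\Theta,m}$ with the initial output subtracted. Our upper bounds hold with or without this centering. Our lower bounds are for the centered class.

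A class $\mathcal F$ *$\delta$-shatters* $x_1,\dots,x_N$ if there are levels $y_j$ such that, for every sign vector $\sigma$, some $f\in\mathcal F$ has $\sigma_j(f(x_j)-y_j)\ge\delta$ for all $j$. Let $\mathrm{fat}(\delta)$ be the supremum of such $N$, and let $D(\delta)=\max\{1,\mathrm{fat}(\delta)\}$. For $q\ge2$, define
$$\varepsilon_T(q)=\sup_{0<\delta\le1}\ \delta\,\min\Big\{1,\frac{D(\delta)}{T\delta^2}\Big\}^{1/q}.\tag{4.1}$$
The quantity $\varepsilon_T(q)^q$ is at least $1/T$ and is nonincreasing in $q$. The definition also gives
$$D(\delta)\le T\varepsilon_T(q)^q\,\delta^{2-q}\qquad\text{for }\varepsilon_T(q)<\delta\le1.\tag{4.2}$$

### 4.2 Multiscale TD Tests

For a block of $k$ transitions starting at $z_0$, define the temporal difference (TD) error of $u$ along the greedy policy of $v$ by
$$\Delta(u,v)=\sum_{h=0}^{k-1}\gamma^h\prod_{j=1}^{h}\frac{\mathbf 1\{a_j=\pi_v(s_j)\}}{\pi(a_j|s_j)}\Big(u(z_h)-r(z_h)-\gamma\max_{a'}u(s_{h+1},a')\Big).$$
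The algorithm asks that this error have a small average on each set $A_t(v,w)=\{z:v(z)-w(z)>t\}$. At scale $t$, it discretizes the class only to a precision proportional to $t$. Large errors are thus examined with few tests, and can be detected even when they are rare.

**Algorithm 1** (Multiscale TD)

**Input:** class $\mathcal F$, policy $\pi$, exponent $q\ge2$, block length $k$, gap $\tau$, precision $\eta$.

1. Clip all functions in $\mathcal F$ to $[-B,B]$. Set $n=\lfloor T/(2k+2\tau)\rfloor$, $t_0=128B\varepsilon_T(q)/\eta$ and $\delta_t=\eta t/(2B)$. If $n=0$ or $t_0\ge2B$, return any element of $\mathcal F$.
2. Extract $2n$ blocks of $k$ transitions, discarding $\tau$ transitions before each. Let $\tilde z_1,\dots,\tilde z_n$ be the initial pairs of the first $n$ blocks. Let $\hat{\mathbb E}$ denote the average over the last $n$ blocks.
3. For $t\in[t_0,2B]$, let $\mathcal N_t\subset\mathcal F$ be a smallest net for the distance $\max_i|f(\tilde z_i)-g(\tilde z_i)|$, whose radius is the power of two in $(\delta_t/4,\delta_t/2]$. Let $f_t\in\mathcal N_t$ be nearest to $f$. Make the same choices for equal radii.
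4. Define
$$J_t(f)=\max_{v,w\in\mathcal N_t}\Big\{\big|\hat{\mathbb E}[\mathbf 1_{A_t(v,w)}(z_0)\Delta(f_t,v)]\big|-6\eta t\,\hat{\mathbb E}[\mathbf 1_{A_t(v,w)}(z_0)]\Big\}.$$
5. Return $\hat f\in\mathcal F$ that minimizes $J(f)=(q-1)\int_{t_0}^{2B}t^{q-2}J_t(f)\,dt$ to within $1/T$.

## 5 Minimax Analysis

### 5.1 Contraction in Higher Moments

The first assumption is the mixing assumption of Xu and Gu (2020). The second takes the place of their regularity condition and does not involve $\gamma$ or the features.

**Assumption 5.1.** There are $\lambda\ge1$ and $\rho\in(0,1)$ such that $\sup_sd_{TV}(\mathbb P(s_\ell\in\cdot\mid s_0=s),\mu)\le\lambda\rho^\ell$ for all $\ell\ge0$.

**Assumption 5.2.** There is $p\in(0,1/2]$ such that $\pi(a|s)\ge p$ for all $(s,a)$.

The next lemma explains the role of $q^*$.

**Lemma 5.3.** Under Assumptions 5.1 and 5.2, the following hold for all $q\ge1$ and all bounded $g\ge0$.

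(a) $\|Mg\|_q\le p^{-1/q}\|g\|_q$.

(b) If $q>q^*$, then $\gamma^k\|M^kg\|_q\le\frac12\|g\|_q$ for some $k$ depending only on $(\gamma,p,\lambda,\rho,q)$.

### 5.2 The Main Theory

We begin with a guarantee for an arbitrary class, which need not contain $Q^*$.

**Theorem 5.4.** Suppose Assumptions 5.1 and 5.2 hold. Let $q\ge2$, $k\ge1$ and $\kappa<1$ satisfy $\gamma^k\|M^kg\|_q\le\kappa\|g\|_q$ for all bounded $g\ge0$. Run Algorithm 1 with $\eta=(1-\kappa)/(30q)$ and $\tau=\min\{\ell:\lambda\rho^\ell\le T^{-2}\}$. Then
$$\mathbb E\|\hat f-Q^*\|_q^q\le\frac{C}{(1-\kappa)^{q+2}}\Big(\inf_{f\in\mathcal F}\|f-Q^*\|_q^q+\varepsilon_T(q)^q\log^4T\Big),$$
where $C$ depends only on $(\gamma,p,\lambda,\rho,k)$ and an upper bound for $q$.

**Remark 5.5.** The greedy policy $\hat\pi$ of $\hat f$ inherits this guarantee. Indeed, $0\le Q^*-Q^{\hat\pi}\le2\gamma M|\hat f-Q^*|+\gamma M(Q^*-Q^{\hat\pi})$. Iterating gives $\|Q^*-Q^{\hat\pi}\|_q\le C(1-\kappa)^{-1}\|\hat f-Q^*\|_q$.

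Fix $(\gamma,p,\lambda,\rho)$ and define the minimax risk
$$\mathfrak R_T(\mathcal F)=\inf_{\hat Q}\sup\mathbb E\|\hat Q-Q^*\|_2^2.$$
The supremum is over all MDPs, feature maps, learning policies and initial distributions for which Assumptions 5.1 and 5.2 hold and $Q^*\in\mathcal F$. The estimator may use $\mathcal S,\mathcal A,r,\phi$ and $\pi$.

**Theorem 5.6.** Let $\mathcal F$ be a symmetric convex class of bounded functions satisfying $f(\alpha x)=\alpha f(x)$ for $\alpha\in[0,1]$. Suppose that $\mathrm{fat}(b)\ge8$ for some $b\in(0,1]$. Put $q_0=\max\{2,q^*\}$. For every $\xi>0$,
$$c\,\varepsilon_T(q_0)^2\le\mathfrak R_T(\mathcal F)\le C\,T^{\xi}\,\varepsilon_T(q_0)^2,$$
where $c=c(\gamma,p,\rho,b)$ and $C=C(\gamma,p,\lambda,\rho,\xi)$. If $\rho\ge p$, then $T^\xi$ can be replaced by $\log^8T$. The upper bounds hold for every class $\mathcal F$.

**Corollary 5.7.** Let $m\ge d\ge\max\{8,\sqrt T\}$. With probability at least $1-C_0dLe^{-c_0m}$ over $\theta_0$, where $c_0,C_0$ are universal,
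$$c\,T^{-2/\max\{4,q^*\}}\le\mathfrak R_T(\mathcal F_{\rm net})\le C\,T^{\xi}\,T^{-2/\max\{4,q^*\}}.$$
The constants now also depend on $L$ and $\omega_0$, but not on $m$ or $d$. The upper bound holds for all $d\le m$, and $T^\xi$ can be replaced by $\log^8T$ if $\rho\ge p$. In particular, the minimax exponent is $1/2$ if and only if $\gamma^4\min\{\rho,p\}^3\le p^4$.

**Remark 5.8.** If $D(\delta)\asymp\delta^{-\alpha}$, then $\varepsilon_T(q_0)^2\asymp T^{-2/\max\{2+\alpha,q^*\}}$. So the regression exponent $2+\alpha$ and the off-policy exponent $q^*$ combine by a maximum. Theorem 5.6 also gives the dependence on dimension. For linear functions of norm at most one on $\mathbb R^d$, we have $D(\delta)\asymp\min\{d,\delta^{-2}\}$. Then $\varepsilon_T(q_0)^2\asymp\min\{d^{4/q_0-1}T^{-2/q_0},T^{-1/2}\}$ when $q_0\le4$, and $\varepsilon_T(q_0)^2\asymp T^{-2/q_0}$ when $q_0\ge4$.

Finally, define $\mathfrak R_T^{\rm iid}(\mathcal F)$ over the same instances, but with $T$ independent transitions $(z,r(z),s')$, $z\sim\nu$, as the data.

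**Theorem 5.9.** Let $\mathcal F$ be as in Theorem 5.6, and let $q_1=\log p/\log\gamma$.

(a) We have $c\,\varepsilon_T(q_0)^2\le\mathfrak R_T^{\rm iid}(\mathcal F)\le C\,\varepsilon_T(\max\{2,q_1\})^2\log^8T$.

(b) For every $\rho\in(0,1)$ and $\xi>0$, there is $\lambda_0=\lambda_0(\gamma,p,\rho,\xi)$ such that $\mathfrak R_T^{\rm iid}(\mathcal F)\ge c\,T^{-2/q_1-\xi}$ whenever $\lambda\ge\lambda_0$. Here $c=c(\gamma,p,\rho,b,\xi)$.

Suppose that $p^{1/4}<\gamma\le p\rho^{-3/4}$ and that $\lambda$ is a large constant. Then the network class is learnable at rate $T^{-1/2+o(1)}$ from a trajectory, but only at a polynomially slower rate from i.i.d. transitions.

## 6 Proof of the Main Results

We use four lemmas, which are proved in Appendix A together with Lemma 5.3. Define
$$R(u,v)=\sum_{h=0}^{k-1}(\gamma P_v)^h(u-\mathcal Tu),\qquad\Gamma g=2\sum_{h=0}^k\gamma^hM^hg.$$
Note that $\Gamma1\le2B$. By Lemma 5.3(a), $\|\Gamma g\|_q\le C\|g\|_q$ for $g\ge0$ and $q\ge1$. The first lemma relates TD errors to distances between functions.

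**Lemma 6.1.** For bounded $u,v,w$, we have $\mathbb E[\Delta(u,v)\mid z_0]=R(u,v)(z_0)$. Moreover,
$$|R(u,v)|\le\Gamma|u-Q^*|,\qquad R(v,v)-R(w,v)\ge v-w-\gamma^kM^k|v-w|.$$

The second lemma controls the sampling error at each scale.

**Lemma 6.2.** In the setting of Theorem 5.4, suppose that the $2n$ blocks are independent and stationary. For $t\in[t_0,2B]$ there are random variables $Z_t\ge0$ with
$$\mathbb EZ_t\le C(\eta t)^{1-q}\varepsilon_T(q)^q\log^3T$$
such that, for all $f\in\mathcal F$, all $u,v,w\in\mathcal N_t$ and $A=A_t(v,w)$:

(a) $\nu(|f-f_t|>\delta_t)\le Z_t$;

(b) $\big|\hat{\mathbb E}[\mathbf 1_A\Delta(u,v)]-\nu(\mathbf 1_AR(u,v))\big|\le\eta t\,\nu(A)+Z_t$;

(c) $|\hat{\mathbb E}\mathbf 1_A-\nu(A)|\le\nu(A)/2+Z_t$.

The third lemma provides the functions used in the lower bounds.

**Lemma 6.3.** Let $\mathcal F$ be as in Theorem 5.6, let $\delta\le b$, and let $1\le N\le\mathrm{fat}(\delta)/8$. There are points $x_*$ and $x_{j,i}$, for $j\in[N]$ and $i\in\{0,1\}$, and functions $f_\sigma\in\mathcal F$, for $\sigma\in\{0,1\}^N$, such that
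$$f_\sigma(x_*)=c_*,\qquad f_\sigma(x_{j,i})=y_{j,i}+\tfrac\delta2\mathbf 1\{\sigma_j=i\}.$$
Here $b/4\le|c_*|\le b/2$ and $y_{j,i}\in[0,b/2]$ do not depend on $\sigma$. In particular, $0\le f_\sigma(x_{j,i})\le4|c_*|$.

The last lemma computes the complexity of the network class.

**Lemma 6.4.** Let $m\ge d$, $\varrho_-=2^{1-L}\omega_0$ and $\varrho_+=L3^{L-1}\omega_0$. With probability at least $1-C_0dLe^{-c_0m}$, the class $\mathcal F_{\rm net}$ satisfies
$$\min\{d,\lfloor\varrho_-^2/\delta^2\rfloor\}\le\mathrm{fat}(\delta)\le\varrho_+^2/\delta^2\qquad\text{for all }\delta>0.$$

### 6.1 Proof of Theorem 5.4

Write $\varepsilon=\varepsilon_T(q)$. Clipping increases neither the fat-shattering dimension nor the distance to $Q^*$. The loss is at most $(2B)^q$, so the claim is immediate if $n=0$ or $t_0\ge2B$.

Given the earlier blocks, the initial state of each block is within $T^{-2}$ of $\mu$ in total variation. We may therefore treat the blocks as independent and stationary, at an additive cost of $(2B)^q/T\le C\varepsilon^q$.

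Fix $\bar f\in\mathcal F$ and put
$$e=|\hat f-\bar f|,\qquad y=\gamma^kM^ke,\qquad\psi=\Gamma|\bar f-Q^*|.$$
For a given scale $t$, let $E=\{|\hat f-\hat f_t|>\delta_t\}\cup\{|\bar f-\bar f_t|>\delta_t\}$. Lemma 6.2(a) gives $\nu(E)\le2Z_t$.

**Step 1: the comparator has small loss.** We have $|\bar f_t-Q^*|\le|\bar f-Q^*|+\delta_t+2B\mathbf 1_E$. Hence Lemma 6.1 gives $|R(\bar f_t,v)|\le\psi+\eta t+2B\,\Gamma\mathbf 1_E$ for every $v$. For each test set $A=A_t(v,w)$, Lemma 6.2 then yields
$$\big|\hat{\mathbb E}[\mathbf 1_A\Delta(\bar f_t,v)]\big|\le\nu(\mathbf 1_A\psi)+2\eta t\,\nu(A)+CZ_t,\qquad6\eta t\,\hat{\mathbb E}\mathbf 1_A\ge3\eta t\,\nu(A)-CZ_t.$$
Thus $J_t(\bar f)\le\nu([\psi-\eta t]_+)+CZ_t$. Integrating, with $Z=\int_{t_0}^{2B}t^{q-2}Z_t\,dt$, we obtain
$$J(\bar f)\le\eta^{1-q}\|\psi\|_q^q+CZ.\tag{6.1}$$

**Step 2: an inequality for each level set.** By the definition of $J_t$ and Lemma 6.2, every $f$ and every $A=A_t(v,w)$ satisfy
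$$|\nu(\mathbf 1_AR(f_t,v))|\le J_t(f)+10\eta t\,\nu(A)+CZ_t.$$
Now take $v=\hat f_t$ and $w=\bar f_t$. Integrate the last inequality of Lemma 6.1 over $A_t(v,w)$, do the same with $v$ and $w$ exchanged, and add. With $U=\{|v-w|>t\}$, this gives
$$\nu\Big(\mathbf 1_U\big(|v-w|-\gamma^kM^k|v-w|-20\eta t\big)\Big)\le2J_t(\hat f)+2J_t(\bar f)+CZ_t.$$

We have $\big||v-w|-e\big|\le\eta t+2B\mathbf 1_E$ and $\nu(M^k\mathbf 1_E)\le CZ_t$. So the same bound holds for $\nu(\mathbf 1_U(e-y-22\eta t))$, with a larger $C$.

Outside $E$, the set $U$ contains $\{e>(1+\eta)t\}$ and is contained in $\{e>(1-\eta)t\}$. Since $\eta\le1/60$, it follows that $22\eta t\le23\eta e$ on $U\setminus E$. All integrands are bounded, so $E$ contributes at most $CZ_t$. Therefore
$$(1-23\eta)\,\nu\big(e\mathbf 1\{e>(1+\eta)t\}\big)-\nu\big(y\mathbf 1\{e>(1-\eta)t\}\big)\le2J_t(\hat f)+2J_t(\bar f)+CZ_t.\tag{6.2}$$

**Step 3: integration over scales.** As in the proof of Doob's $L^q$ inequality, integrate (6.2) against $(q-1)t^{q-2}dt$ on $[t_0,2B]$. Hölder's inequality and the contraction hypothesis give $\nu(ye^{q-1})\le\kappa\|e\|_q^q$. Using also $J(\hat f)\le J(\bar f)+1/T$, we get
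$$\Big(\frac{1-23\eta}{(1+\eta)^{q-1}}-\frac{\kappa}{(1-\eta)^{q-1}}\Big)\|e\|_q^q\le t_0^{q-1}\|e\|_q+4J(\bar f)+\frac2T+CZ.$$
The coefficient on the left is at least $1-\kappa-(23+3q)\eta\ge15q\eta$. On the right, $t_0^{q-1}\|e\|_q\le\eta\|e\|_q^q+t_0^q/\eta$. By Lemma 6.2,
$$\mathbb EZ\le C\eta^{1-q}\varepsilon^q\log^3T\int_{t_0}^{2B}\frac{dt}t\le C\eta^{1-q}\varepsilon^q\log^4T.$$
Combining these bounds with (6.1) gives
$$\mathbb E\|e\|_q^q\le C\eta^{-q-2}\big(\|\bar f-Q^*\|_q^q+\varepsilon^q\log^4T\big).$$
The triangle inequality and an infimum over $\bar f$ finish the proof. ∎

### 6.2 Proof of Theorem 5.6

**Upper bound.** Write $\varepsilon=\varepsilon_T(q_0)\ge T^{-1/q_0}$. For $q>q_0$,
$$\varepsilon_T(q)^2\le\varepsilon^{2q_0/q}\le T^{(q-q_0)/2}\varepsilon^2.$$
Take $q=q_0+\xi$, choose $k$ by Lemma 5.3(b), and apply Theorem 5.4 with $\kappa=1/2$. Since $\mathbb E\|\cdot\|_2^2\le(\mathbb E\|\cdot\|_q^q)^{2/q}$, the first upper bound follows.

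If $\rho\ge p$, take instead $k=1$ and $q=q_0+1/\log T$. By Lemma 5.3(a) we may use $\kappa=\gamma p^{-1/q}=\gamma^{1-q^*/q}$, so $1-\kappa\ge c/\log T$. The risk is then at most $C\varepsilon^2(\log T)^{2(q+6)/q}\le C\varepsilon^2\log^8T$.

**Construction for the lower bound.** Take $\delta$, $N$ and $f_\sigma$ as in Lemma 6.3, and fix an integer $H\ge0$. Put $\zeta=\bar\rho/p\le1$, so that $\beta=\gamma\zeta$, and put $\iota=\beta/16$.

There are two actions, with $\pi(1|s)=p$ and $\pi(0|s)=1-p$. The states are a hub $o$, a state $*$, and chain states $(j,i,h)$ for $0\le h\le H$. The table defines the MDP indexed by $\sigma$. All probability not listed goes to $o$.

| State | Action | Feature | Reward | Transition |
|---|---|---|---|---|
| $o$ | both | $0$ | $r_o$ | each $(j,i,H)$ with probability $\bar\rho/(2N)$ |
| $*$ | both | $x_*$ | $c_*$ | $o$ |
| $(j,i,h)$ | 0 | $0$ | $0$ | $o$ |
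| $(j,i,h)$, $h\ge1$ | 1 | $\iota\beta^hx_{j,i}$ | $0$ | $(j,i,h-1)$ with probability $\zeta$ |
| $(j,i,0)$ | 1 | $\iota x_{j,i}$ | $-\gamma c_*\zeta/2$ | $*$ with probability $\frac\zeta2+\frac{\iota f_\sigma(x_{j,i})}{\gamma c_*}$ |

The last probability lies in $[\zeta/4,3\zeta/4]$. We set
$$r_o=-\frac{\gamma\bar\rho\,\iota\beta^H}{2N}\sum_{j,i}f_\sigma(x_{j,i}).$$
The sum does not depend on $\sigma$. Hence the rewards and features are the same for all $\sigma$.

By homogeneity and $f_\sigma(x_{j,i})\ge0$, the maximum of $f_\sigma\circ\phi$ over actions is $0$ at $o$, $c_*$ at $*$, and $\iota\beta^hf_\sigma(x_{j,i})$ at $(j,i,h)$. Substituting these values verifies the Bellman equation in each row. Thus $Q^*=f_\sigma\circ\phi$.

Under $\pi$, every state moves to $o$ with probability at least $1-\bar\rho$. By Doeblin's coupling, Assumption 5.1 holds with $\lambda=1$, and $\mu(o)\ge1/2$. The balance equations give
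$$\mu(j,i,h)=\mu(o)\,\bar\rho^{H-h+1}/(2N).$$
The flow into $*$ involves $\sigma$ only through the sum in $r_o$, so $\mu$ does not depend on $\sigma$. We start the trajectory from $\mu$.

**Information bound.** Flipping $\sigma_j$ changes the transitions only at the two pairs $((j,i,0),1)$. Each has $\nu$-mass at most $p\bar\rho^{H+1}/(2N)$. At each, the Bernoulli parameter changes by at most $\zeta\delta/(8b)$, so the divergence is at most $\zeta\delta^2/(4b^2)$. By the chain rule, the Kullback–Leibler divergence between the two trajectory laws is at most $T\bar\rho^H\delta^2/(16Nb^2)$.

The same flip changes $Q^*((j,1,H),1)$ by $\iota\beta^H\delta/2$, and this pair has mass at least $p\bar\rho/(4N)$. Pinsker's inequality and Assouad's lemma give
$$\mathfrak R_T(\mathcal F)\ge c\,\beta^{2H}\delta^2\qquad\text{whenever}\qquad T\bar\rho^H\delta^2\le Nb^2.\tag{6.3}$$

**Choice of parameters.** For $\delta\le b$, take $N=\min\{\lfloor\mathrm{fat}(\delta)/8\rfloor,T\}$ and set
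$$\chi=\min\Big\{1,\frac{Nb^2}{T\delta^2}\Big\}\ge\frac{b^2}{16}\min\Big\{1,\frac{D(\delta)}{T\delta^2}\Big\}.$$
If $q^*\ge2$, take the least $H\ge0$ with $\bar\rho^H\le\chi$. Since $\beta^{q^*}=\bar\rho$, we have $\beta^H\ge\beta\chi^{1/q^*}$. If $q^*<2$, take $H=0$ and apply (6.3) with $\delta\sqrt\chi$ in place of $\delta$.

In both cases $\mathfrak R_T(\mathcal F)\ge c\,\delta^2\chi^{2/q_0}$. A scale $\delta\in(b,1]$ contributes to (4.1) at most $1/b$ times what the scale $b$ contributes. Taking the supremum over $\delta\le b$ therefore completes the proof. ∎

### 6.3 Proof of Corollary 5.7

The class $\mathcal F_{\rm net}$ is symmetric and convex, and its members are bounded and positively homogeneous. On the event of Lemma 6.4, we have $\mathrm{fat}(b)\ge8$ for $b=\min\{1,\varrho_-/\sqrt8\}$. On the same event,
$$\varepsilon_T(q)^q\le\sup_{\delta\le1}\min\{\delta^q,C\delta^{q-4}/T\}\le C\max\{T^{-q/4},T^{-1}\}.$$
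The choices $\delta=\min\{1,\varrho_-\}T^{-1/4}$ and $\delta=1$ in (4.1) give the reverse inequality up to a constant. Now apply Theorem 5.6. Finally, $q^*\le4$ is equivalent to $\beta^4\le\bar\rho$, that is, to $\gamma^4\bar\rho^3\le p^4$. ∎

### 6.4 Proof of Theorem 5.9

For (a), the divergence bound in Section 6.2 is unchanged for i.i.d. transitions. The upper bound with $k=1$ uses only independent single transitions and Lemma 5.3(a). It therefore applies for every $\rho$, with $q_1$ in place of $q^*$.

For (b), we build a chain that resets after a bounded number of steps, although its single transitions look like those of a slowly mixing chain.

**Construction.** Fix $\vartheta\in(0,1/2)$ and an integer $K\ge1$. For *ages* $j\in\{0,\dots,K\}$, let $w_j$ be the probability weights proportional to $(1-\vartheta)^j$. Define
$$\zeta_j=(1-\vartheta)\mathbf 1\{j<K\},\qquad\zeta=\sum_jw_j\zeta_j,\qquad\tilde\beta=\gamma\zeta.$$
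Choose $\vartheta$ small and then $K$ large, so that $2\log\tilde\beta/\log p\le2/q_1+\xi$.

Apply Lemma 6.3 with $N=1$ and $\delta=b$, and call the resulting points $x_*,x_0,x_1$. Put $H=\lceil\log T/\log(1/p)\rceil$, $\iota=\gamma\vartheta/8$ and $V_{i,h}=\iota\tilde\beta^hf_\sigma(x_i)$. Then $|V_{i,h}/c_*|\le\gamma\vartheta/2$.

The states are $o$, $*$ and $(i,h,j)$, where $i\in\{0,1\}$, $0\le h\le H$ and $j$ is an age. The policy, the state $*$, and action 0 at chain states are as in Section 6.2. At $(i,h,j)$, action 1 has feature $\iota\tilde\beta^hx_i$ and reward $-\gamma c_*\vartheta/2$. Its transitions are as follows, with the remaining probability going to $o$.

- If $h\ge1$, it moves to $(i,h-1,j+1)$ with probability $\zeta_j$, and to $*$ with probability $\vartheta/2+(\zeta-\zeta_j)V_{i,h-1}/c_*$.
- If $h=0$, it moves to $*$ with probability $\vartheta/2+V_{i,0}/(\gamma c_*)$.

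The probabilities of moving to $*$ lie in $[0,\vartheta]$, so these are valid transitions.

Let $\alpha=\rho^{K+2}/(8K+16)$. Under either action, the hub moves to $(i,h,j)$ with probability $\alpha p^{H-h}w_j$ whenever $h=H$ or $j=0$, and otherwise stays. Its feature is $0$. Its reward is $-\gamma$ times the sum of these probabilities weighted by $V_{i,h}$. This reward does not depend on $\sigma$, because $V_{0,h}+V_{1,h}$ does not.

For $h\ge1$, the Bellman equation for action 1 reads
$$\gamma\zeta_jV_{i,h-1}+\gamma(\zeta-\zeta_j)V_{i,h-1}=V_{i,h},$$
which holds. The other equations are checked as before. Hence $Q^*=f_\sigma\circ\phi$.

**Mixing.** Every state reaches $o$ within $K+2$ steps, and each step leaves $o$ with probability at most $4\alpha$. So after $K+2$ steps the chain is at $o$ with probability at least $1-\rho^{K+2}/2$. Thus $\mu(o)\ge1/2$, and Assumption 5.1 holds with $\lambda_0=\rho^{-K-1}$. The balance equations give $\mu(i,h,j)=\mu(o)\alpha p^{H-h}w_j$, and $\mu$ does not depend on $\sigma$.

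**Hiding the ages.** First suppose that the ages are erased from the data. Given $(i,h)$, the age has law $w$. For $h\ge1$, action 1 then moves forward with probability $\zeta$ and to $*$ with probability $\vartheta/2$, whatever $\sigma$ is. Only transitions from $h=0$ depend on $\sigma$. The two laws of the erased sample are therefore within $2T\alpha p^H\le1/4$ in total variation.

To hide the ages in an actual MDP, partition a set of labels uniformly at random into $K+1$ groups of size $16T^2$, one group for each age. Replace $(i,h,j)$ by the states $(i,h,l)$ with $l$ in group $j$, and draw $l$ uniformly from that group at each entry. The features, rewards and $Q^*$ do not depend on the partition, and the mixing bound is unchanged.

A sample contains at most $2T$ labels. They are distinct with probability at least $7/8$, conditionally on the unlabeled sample. Given distinctness, and after averaging over the partition, they form a uniformly random sequence of distinct labels, independent of the ages. Hence the two mixture laws of the observed data are within $1/4+2/8=1/2$ in total variation.

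For every partition, each pair $((i,H,l),1)$ has mass at least $p\alpha w_K/(32T^2)$. The loss is thus at least a constant times the average squared error over these pairs. The two candidates for $Q^*$ differ by $\iota\tilde\beta^Hb/2$ at each of them. Le Cam's two-point method, applied to the mixtures, gives
$$\mathfrak R_T^{\rm iid}(\mathcal F)\ge c\,\tilde\beta^{2H}\ge c\,T^{-2/q_1-\xi}.\qquad∎$$

## 7 Conclusions

We determined the minimax exponent for learning $Q^*$ from one uniformly ergodic trajectory, assuming only realizability and exploration of actions. For linearized deep ReLU networks, the regression exponent is attainable exactly when $\gamma^4\min\{\rho,p\}^3\le p^4$. Dependence between consecutive transitions can improve the exponent.

Two questions remain open. One is whether a polynomial-time algorithm attains these rates when $\gamma^2>p$. The other is whether the factor $T^\xi$ can be made polylogarithmic when $\rho<p$.

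## Appendix A: Proof of Supporting Lemmas

### A.1 Proof of Lemma 5.3

For $g\ge0$, Assumption 5.2 gives $Mg\le Pg/p$. By Jensen's inequality, $(Mg)^q\le M(g^q)\le P(g^q)/p$. Integrating against the stationary law $\nu$ proves (a).

For (b), note that $q>q^*$ means $\beta\bar\rho^{-1/q}<1$. If $\rho\ge p$, this says $\gamma p^{-1/q}<1$, and we iterate (a).

If $\rho<p$, it says $\gamma\rho^{1-1/q}<p$. The linear map $g\mapsto P^\ell g-\nu(g)$ has norm at most $2$ on $L^1(\nu)$ and at most $2\lambda\rho^{\ell-1}$ on $L^\infty(\nu)$. By the Riesz–Thorin theorem, its norm on $L^q(\nu)$ is at most $2(\lambda\rho^{\ell-1})^{1-1/q}$. Put $G=2p^{-\ell}(\lambda\rho^{\ell-1})^{1-1/q}$, and fix $\ell$ so large that $\gamma^\ell G<1$.

Define $g_0=g$ and $g_{i+1}=p^{-\ell}|P^\ell g_i-\nu(g_i)|$. Then $\|g_i\|_q\le G^i\|g\|_q$ and
$$M^\ell g_i\le p^{-\ell}P^\ell g_i\le p^{-\ell}\nu(g_i)+g_{i+1}.$$
Since $M$ is monotone and commutes with adding constants, induction gives $M^{j\ell}g\le p^{-\ell}\sum_{i<j}\nu(g_i)+g_j$. Hence
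$$\gamma^{j\ell}\|M^{j\ell}g\|_q\le(jp^{-\ell}+1)\big(\gamma^\ell\max\{1,G\}\big)^j\|g\|_q.$$
The factor on the right tends to zero as $j\to\infty$. ∎

### A.2 Proof of Lemma 6.1

The importance weights change the law of $a_1,\dots,a_h$ from $\pi$ to $\pi_v$. The $h$-th TD error has conditional mean $(u-\mathcal Tu)(z_h)$. This proves the identity.

The first inequality follows from $|u-\mathcal Tu|\le|u-Q^*|+\gamma M|u-Q^*|$ and $|P_vg|\le M|g|$.

Since $\pi_v$ is greedy for $v$, we have $\mathcal Tv-\mathcal Tw\le\gamma P_v(v-w)$. Thus
$$(v-\mathcal Tv)-(w-\mathcal Tw)\ge(I-\gamma P_v)(v-w).$$
Apply the positive operator $\sum_{h<k}(\gamma P_v)^h$. The right side telescopes to $v-w-\gamma^kP_v^k(v-w)$, which gives the second inequality. ∎

### A.3 Proof of Lemma 6.2

We use the following covering bound.

**Lemma A.1** (Alon et al., 1997; Anthony and Bartlett, 1999, Theorem 12.8). If $\mathcal F$ is $[-B,B]$-valued and $0<\delta\le B$, then its restriction to any $N$ points can be covered by $\exp\big(C_0D(\delta/4)\log^2(4NB/\delta)\big)$ sup-norm balls of radius $\delta$, where $C_0$ is universal.

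For $t\in[t_0,2B]$, we have $2\varepsilon_T(q)\le\delta_t/32\le1$. By (4.2) and Lemma A.1, on any $2n$ points the class $\mathcal F$ has a cover of radius $\delta_t/8$ and size at most $e^{\mathcal H}$, where
$$1\le\mathcal H\le CT\varepsilon_T(q)^q(\eta t)^{2-q}\log^2T.$$
Picking one member of $\mathcal F$ from each ball shows that $|\mathcal N_t|\le e^{\mathcal H}$. Since $T/n\le C\log T$, it suffices to obtain $\mathbb EZ_t\le C\mathcal H/(\eta tn)$.

**Part (a).** Let $\nu_n$ be the empirical law of $\tilde z_1,\dots,\tilde z_n$. Since $|f-f_t|\le\delta_t/2$ at these points, the left side of (a) is at most
$$Y=\sup_{g\in\mathcal F-\mathcal F}\big\{\nu(|g|>\delta_t)-2\nu_n(|g|>\delta_t/2)\big\}.$$
By Jensen's inequality, replacing $\nu$ by the empirical law of an independent sample $z_1',\dots,z_n'$ can only increase $\mathbb EY$.

Condition on the unordered pairs $\{\tilde z_i,z_i'\}$. On these points, cover $\mathcal F-\mathcal F$ at radius $\delta_t/4$ by at most $e^{2\mathcal H}$ vectors. If $g'$ is the vector that covers $g$, then $S=\{|g'|>3\delta_t/4\}$ contains $\{|g|>\delta_t\}$ and is contained in $\{|g|>\delta_t/2\}$. Therefore
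$$n\,\mathbb EY\le\mathbb E\max_S\sum_iX_i^S,\qquad X_i^S=\mathbf 1_S(z_i')-2\cdot\mathbf 1_S(\tilde z_i).$$
Under the random ordering of the pairs, the $X_i^S$ are independent. Each is identically $0$, identically $-1$, or uniform on $\{1,-2\}$. In all three cases $\mathbb Ee^{X_i^S/3}\le1$. It follows that $\mathbb EY\le6\mathcal H/n$.

**Parts (b) and (c).** Condition on the first $n$ blocks, which fixes $\mathcal N_t$. If $|X|\le G\mathbf 1_A(z_0)$ and $|\theta|\le1/G$, then $e^x\le1+x+x^2$ for $|x|\le1$ gives
$$\mathbb Ee^{\theta(X-\mathbb EX)}\le e^{\theta^2G^2\nu(A)}.$$
Take $N$ such pairs $(X,A)$ and a number $0<\alpha\le G$. The choice $\theta=\pm\alpha/G^2$ and Jensen's inequality yield
$$\mathbb E\max_{(X,A)}\big[|\hat{\mathbb E}X-\mathbb EX|-\alpha\nu(A)\big]_+\le\frac{G^2\log(2N+1)}{\alpha n}.$$
For (b), use $X=\mathbf 1_A\Delta(u,v)$, $G=2Bkp^{-k}$ and $\alpha=\eta t$; the mean of $X$ is given by Lemma 6.1. For (c), use $X=\mathbf 1_A$, $G=1$ and $\alpha=1/2$. In both cases $N\le e^{3\mathcal H}$.

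Let $Z_t$ be the sum of $Y$ and these two maxima. Since $\eta t\le2B$, its expectation is at most $C\mathcal H/(\eta tn)$. ∎

### A.4 Proof of Lemma 6.3

Take $8N$ points that are $\delta$-shattered. For each sign pattern, consider half the difference between the functions realizing it and its negative. This function lies in $\mathcal F$ and has the given signs, with magnitudes at least $\delta$. By the separation theorem, the convex hull of these restrictions contains the cube $[-\delta,\delta]^{8N}$. So $\mathcal F$ interpolates every vector in the cube.

The same argument at scale $b$, followed by rescaling, gives $u\in\mathcal F$ with $\sup|u|=b$. Choose $x_*$ with $|u(x_*)|\ge b/2$.

Split the $8N$ points into two halves. We claim that, on one half, every vector in $[-\delta,\delta]^{4N}$ is interpolated by some $g\in\mathcal F$ with $g(x_*)=0$. Suppose instead that each half has a vector for which this fails. By convexity, all interpolants of such a vector have the same strict sign at $x_*$. By symmetry, we may take this sign to be positive for the first half and negative for the second. A function interpolating both vectors at once gives a contradiction.

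After replacing $u$ by $-u$ if necessary, the good half contains $2N$ points at which $u\ge0$. Call them $x_{j,i}$. Choose $g_\sigma\in\mathcal F$ with $g_\sigma(x_*)=0$ and $g_\sigma(x_{j,i})=\delta\mathbf 1\{\sigma_j=i\}$. Then $f_\sigma=(u+g_\sigma)/2$ has the required properties. ∎

### A.5 Proof of Lemma 6.4

All weights below are the initial ones.

**Upper bound.** Since $d\le m$, the standard bound for Gaussian matrices gives $\|W_l\|_2\le3$ for all $l$, with probability at least $1-Le^{-m/2}$. On this event $\|\nabla_\theta f(\theta_0;x)\|_2\le\sqrt{Lm}\,3^{L-1}$ on the unit ball, while $\|\theta-\theta_0\|_2\le\omega_0\sqrt{L/m}$. If $N$ points are $\delta$-shattered and the $\sigma_j$ are independent random signs, then
$$N\delta\le\mathbb E\sup_{g\in\mathcal F_{\rm net}}\sum_j\sigma_jg(x_j)\le\varrho_+\sqrt N.$$

**Lower bound.** Fix a standard basis vector $x$. Let $h_0=x$ and $h_l=[W_lh_{l-1}]_+$. Let $\Lambda_l$ be the diagonal projection onto the active units of layer $l$. Define $g_L=\sqrt m$ and $g_l=\Lambda_lW_{l+1}^\top g_{l+1}$, so that $\nabla_{W_1}f(\theta_0;x)=g_1x^\top$.

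Given $h_{l-1}\ne0$, the rank of $\Lambda_l$ is binomial with parameters $m$ and $1/2$. So all ranks are at least $m/3+1$, except with probability $C_0Le^{-c_0m}$.

Condition on all preactivations. The restrictions of the matrices $W_{l+1}$ to $h_l^\perp$ remain independent Gaussian matrices, and $g_{l+1}$ is independent of the restriction of $W_{l+1}$. Given $g_{l+1}$, the projection of $g_l$ onto $\mathrm{range}(\Lambda_l)\cap h_l^\perp$ is therefore an isotropic Gaussian vector. It has at least $m/3$ coordinates, each of variance $\|g_{l+1}\|_2^2/m$. Hence $\|g_l\|_2^2\ge\|g_{l+1}\|_2^2/4$, except with probability $e^{-c_0m}$.

By a union bound, the vector $g_1=g^{(j)}$ for the $j$-th basis vector satisfies $\|g^{(j)}\|_2\ge2^{1-L}\sqrt m$ for all $j\in[d]$, with the stated probability.

Given $y\in\mathbb R^d$, add $y_jg^{(j)}/\|g^{(j)}\|_2^2$ to the $j$-th column of $W_1$. The resulting linearized function equals $y_j$ at the $j$-th basis vector. It belongs to $\mathcal F_{\rm net}$ whenever $\|y\|_2\le\varrho_-$. Hence any $\min\{d,\lfloor\varrho_-^2/\delta^2\rfloor\}$ basis vectors are $\delta$-shattered. ∎

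## References

- Alon, N., Ben-David, S., Cesa-Bianchi, N. and Haussler, D. (1997). Scale-sensitive dimensions, uniform convergence, and learnability. *Journal of the ACM* 44.
- Anthony, M. and Bartlett, P. (1999). *Neural Network Learning: Theoretical Foundations*. Cambridge University Press.
- Cai, Q., Yang, Z., Lee, J. D. and Wang, Z. (2019). Neural temporal-difference and Q-learning provably converge to global optima. arXiv:1905.10027.
- Cayci, S., Satpathi, S., He, N. and Srikant, R. (2021). Sample complexity and overparameterization bounds for temporal difference learning with neural network approximation. arXiv:2103.01391.
- Chen, Z., Zhang, S., Doan, T. T., Maguluri, S. T. and Clarke, J.-P. (2019). Performance of Q-learning with linear function approximation: Stability and finite-time analysis. arXiv:1905.11425.
- Foster, D. J., Krishnamurthy, A., Simchi-Levi, D. and Xu, Y. (2022). Offline reinforcement learning: Fundamental barriers for value function approximation. *COLT*.
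- Hu, Y. and Wager, S. (2023). Off-policy evaluation in partially observed Markov decision processes under sequential ignorability. *Annals of Statistics*. arXiv:2110.12343.
- Jia, Z., Rakhlin, A., Sekhari, A. and Wei, C.-Y. (2024). Offline reinforcement learning: Role of state aggregation and trajectory data. arXiv:2403.17091.
- Ke, Z., Wen, Z. and Zhang, J. (2024). An improved finite-time analysis of temporal difference learning with deep neural networks. arXiv:2405.04017.
- Liu, H., Snyder, B. and Wei, C.-Y. (2026). On the complexity of offline reinforcement learning with $Q^\star$-approximation and partial coverage. arXiv:2602.12107.
- Mehrabi, M. and Wager, S. (2024). Off-policy evaluation in Markov decision processes under weak distributional overlap. arXiv:2402.08201.
- Mehta, P. and Meyn, S. (2026). Optimistic training and convergence of Q-learning. arXiv:2602.06146.
- Melo, F. S., Meyn, S. P. and Ribeiro, M. I. (2008). An analysis of reinforcement learning with function approximation. *ICML*.
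- Munos, R. (2007). Performance bounds in $L_p$-norm for approximate value iteration. *SIAM Journal on Control and Optimization* 46.
- Precup, D., Sutton, R. S. and Singh, S. (2000). Eligibility traces for off-policy policy evaluation. *ICML*.
- Tian, H., Paschalidis, I. and Olshevsky, A. (2023). On the performance of temporal difference learning with neural networks. arXiv:2312.05397.
- Tkachuk, V., Weisz, G. and Szepesvári, C. (2024). Trajectory data suffices for statistically efficient learning in offline RL with linear $q^\pi$-realizability and concentrability. arXiv:2405.16809.
- Wang, R., Foster, D. P. and Kakade, S. M. (2021). What are the statistical limits of offline RL with linear function approximation? *ICLR*.
- Xie, T. and Jiang, N. (2021). Batch value-function approximation with only realizability. *ICML*. arXiv:2008.04990.
- Xu, P. and Gu, Q. (2020). A finite-time analysis of Q-learning with neural network function approximation. *ICML*. arXiv:1912.04511.
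- Zanette, A. (2023). When is realizability sufficient for off-policy reinforcement learning? *ICML*. arXiv:2211.05311.
- Zanette, A. and Wainwright, M. J. (2022). Bellman residual orthogonalization for offline reinforcement learning. *NeurIPS*.
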